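# Provably Convergent Off-Policy Actor-Critic with Minimax Optimal Approximation Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much function approximation in the critics must cost an off-policy actor-critic. Let $\epsilon_m$ and $\epsilon_v$ be the errors with which given linear features can represent the square root of the emphasis and the value function, together with their policy derivatives. With polynomially many samples, the smallest policy gradient norm that can be guaranteed is $\epsilon_m(\epsilon_m+\epsilon_v)$, up to factors polynomial in the horizon, coverage and regularity constants. This level is attained by a new algorithm, Adjoint Off-Policy Actor-Critic (Ad-PAC). For arbitrary features, Ad-PAC reaches stationarity of a smooth surrogate objective almost surely, without projection, ridge regularization or a nonsingularity assumption. Going below this level requires exponentially many samples in the worst case, for any algorithm.

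## 1. Introduction

On-policy actor-critic methods have a satisfying theory. The critic is stable, its error is controlled by the quality of the features, and suitable features remove the bias of the policy gradient (Sutton et al., 2000; Konda, 2002). Off-policy actor-critic methods (Degris et al., 2012) must also correct the state distribution, through a weighting called the *emphasis* (Sutton et al., 2016; Imani et al., 2018).

Zhang et al. (2020) learn this weighting with a second critic. Their algorithm, COF-PAC, returns infinitely often to the region where the gradient is no larger than the bias of the critics. Their bound on that bias is of first order in the approximation errors. It also requires the target policy to stay close to the behavior policy and two TD matrices to stay nonsingular. Doubly robust methods reduce the bias to a product of critic errors (Kallus & Uehara, 2020; Xu et al., 2021). These are the errors of the learned critics, however, and off-policy they can be arbitrarily larger than the features warrant (Kolter, 2011). It has remained unclear how close to stationarity one can get with given features.

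In this paper, we show that the answer is

$$\epsilon_m(\epsilon_m+\epsilon_v),$$

where $\epsilon_m$ and $\epsilon_v$ are *best* approximation errors for the emphasis and the value function. There are three main results.

1. **Convergence.** For every ergodic problem and every set of features, Ad-PAC is a stochastic gradient method for a smooth and bounded surrogate objective. The gradient of the surrogate tends to zero almost surely. With constant stepsizes, its mean square is $O(T^{-1/2})$ after $T$ transitions of one trajectory (Theorem 2).
2. **Second-order bias.** Ad-PAC reaches the level above with a number of samples that does not depend on the number of states, the number of features, or the conditioning of any matrix (Theorems 3 and 4).
3. **Optimality.** No algorithm with polynomial sample complexity can improve either term (Theorem 5).

The answer is not symmetric in the two critics. If the emphasis is representable, the value approximation error is irrelevant. If only the value function is representable, an error of order $\epsilon_m^2$ remains.

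The central idea is to obtain the value critic as the *adjoint* of a stable emphasis critic. This makes the value critic stable, makes the actor follow a true gradient, and cancels the first-order part of the bias.

## 2. Background

We consider a finite MDP with discount factor $\gamma\in[0,1)$, rewards $r(s,a,s')\in[-1,1]$, and an interest function with $1\le i(s)\le i_{\max}$. The agent observes one trajectory $S_0,A_0,R_1,S_1,\dots$ of a known behavior policy $\mu$. The target policy $\pi_\theta$, $\theta\in\mathbb R^d$, may be nonlinear in $\theta$. It has transition matrix $P_\theta$, value function $v_\theta$ and importance sampling ratio $\rho_\theta(s,a)\doteq\pi_\theta(a|s)/\mu(a|s)$.

Let $d_\mu$ be the stationary distribution under $\mu$, let $D\doteq\mathrm{diag}(d_\mu)$, and let $\|f\|_D^2\doteq f^\top Df$. Unmarked norms are Euclidean. We write $\mathbb E_\mu$ for the expectation over a stationary transition $(S,A,R,S')$. Given a transition, $f$ and $f'$ abbreviate $f(S)$ and $f(S')$. We will often use

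$$\mathbb E_\mu[\rho f^2]=\mathbb E_\mu[f'^2]=\|f\|_D^2. \tag{1}$$

A dot, as in $\dot v_\theta$, denotes the derivative in $\theta$ along a unit vector. Each occurrence of $\mathrm{poly}$ denotes a polynomial with absolute degree and coefficients.

**Control:** The emphasis is $m_\theta\doteq D^{-1}(I-\gamma P_\theta^\top)^{-1}Di$. The emphasis and the value function satisfy

$$m_\theta(s)=\mathbb E_\mu[i'+\gamma\rho\, m_\theta\mid S'=s],\qquad v_\theta(s)=\mathbb E_\mu[\rho(R+\gamma v_\theta')\mid S=s]. \tag{2}$$

We seek a stationary point of the excursion objective

$$J(\theta)\doteq\mathbb E_\mu[i\,v_\theta]=\mathbb E_\mu[m_\theta\,\rho R].$$

Coverage is measured by $m_{\max}\doteq\sup_{\theta,s}m_\theta(s)$.

**Approximation Errors:** Let $x_m(s)$ and $x_v(s)$ be feature vectors of norm at most 1, with feature matrices $X_m$ and $X_v$. Given a weight bound $B$, define

$$\epsilon_m\doteq\sup_f\min_{\|b\|\le B}\|f-X_mb\|_D,$$

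where $f$ ranges over the functions $\sqrt{m_\theta}$ and their derivatives along unit vectors. Define $\epsilon_v$ in the same way from $v_\theta$ and $X_v$. Neither definition involves a projected fixed point or closure under a Bellman operator.

### 2.1 Assumptions

**Assumption 1.** The chain $P_\mu$ induced by $\mu$ is ergodic, and $\mu(a|s)>0$ for all $(s,a)$.

**Assumption 2.** For all $(s,a,\theta)$, we have $\rho_\theta(s,a)\le\rho_{\max}$ and $\|\nabla\rho_\theta(s,a)\|\le C_0$. Moreover, $\nabla\rho_\theta(s,a)$ is $C_0$-Lipschitz in $\theta$.

**Remark 1.** Both assumptions are also made for COF-PAC, and both are in force throughout.

Define the mixing constant $\tau\doteq\max_s\sum_{k\ge0}\|P_\mu^k(s,\cdot)-d_\mu\|_1$, and let

$$\Lambda_0\doteq\max\{2,(1-\gamma)^{-1},\rho_{\max},i_{\max},C_0\}.$$

A problem has *size at most* $\Lambda$ if $\max\{\Lambda_0,\tau,m_{\max},B\}\le\Lambda$.

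**Lemma 1.** *We have $m_\theta\ge i$. The functions $\sqrt{m_\theta}$, $v_\theta$ and their derivatives along unit vectors are bounded at every state by $\mathrm{poly}(\Lambda_0,m_{\max})$.*

All proofs are given in Appendix A.

## 3. Learning the Emphasis and Its Adjoint

**Motivation:** The actor has a well-defined objective only if the solution of the critics varies regularly with $\theta$. The emphasis critic of COF-PAC, Gradient Emphasis Learning (GEM), relies on ridge regularization for this. Zhang et al. (2020) ask what happens without it when the policy changes. The following example shows that the iterates can then be unbounded.

Let the states and the actions both be $\{-2,-1,1,2\}$, with action $a$ leading to state $a$. Take $\mu$ uniform, $\gamma=0.9$, $i(s)=3+s$ and features $(1,s)$. The target policy chooses $2\,\mathrm{sign}(s)$ with probability $p$ and otherwise follows $\mu$. Then

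$$X^\top(I-\gamma P_\theta^\top)DX=\mathrm{diag}(0.1,\;2.5-2.7p),\qquad X^\top Di=(3,\;2.5)^\top.$$

For fixed $p<25/27$, unregularized GEM converges to the solution of this linear system (Zhang et al., 2020, Section 3). Its second weight therefore tends to $2.5/(2.5-2.7p)$. Hold $p$ fixed until that weight exceeds half its limit, move $p$ halfway to $25/27$ at the permitted speed, and repeat. The iterates are almost surely unbounded, although the true emphasis never exceeds 120.

**Algorithm Design:** Let $x(s)\in\mathbb R^K$ be arbitrary features with $\|x(s)\|\le1$ and feature matrix $X\ne0$. We use two linear functions, $y=Xw$ and $z=Xu$. The first estimates $\sqrt{m_\theta}$.

By (2), $y'^2$ should be the conditional mean of $c^2$ given $S'$, where

$$c\doteq\sqrt{i'+\gamma\rho y^2}.$$

We use the TD error $c^2/y'-y'$, extended to all real $y'$ with a clipping level $L\ge1$:

$$k\doteq\frac{c}{\max\{y',\,c/L\}},\qquad h\doteq2kc-(1+k^2)y'.$$

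Thus $h=c^2/y'-y'$ whenever $c\le Ly'$. Every update in our algorithm is a partial derivative of the scalar

$$\ell(\theta,w,u)\doteq\rho Ry^2+hz'-\eta\,u^\top w.$$

The ridge weight $\eta\in[0,1]$ may be zero. With $Q\doteq R+\gamma kz'/c$, the derivatives are

$$
\begin{aligned}
\nabla_u\ell&=h\,x'-\eta w,\\
\nabla_w\ell&=2\rho yQ\,x-(1+k^2)z'x'-\eta u,\\
\nabla_\theta\ell&=y^2Q\,\nabla\rho .
\end{aligned} \tag{3}
$$

Write $\ell_t$ for $\ell$ evaluated at $(\theta_t,w_t,u_t)$ on the transition at time $t$. Starting from $w_0=u_0=0$, the critics are updated as

$$w_{t+1}\leftarrow w_t+\alpha_t\nabla_u\ell_t,\qquad u_{t+1}\leftarrow u_t+\alpha_t\nabla_w\ell_t. \tag{4}$$

Each vector moves along the derivative with respect to the *other* one. The Jacobians of the two updates are therefore transposes of each other, and one inequality stabilizes both. When clipping is inactive, $Q=R+\gamma z'/y'$. So $z/y$ acts as the value estimate, and $\nabla_\theta\ell$ is an emphatic policy gradient with emphasis $y^2$.

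**Lemma 2.** *The functions $h$ and $\ell$ are continuously differentiable, and (3) holds. Let $N\doteq1+\|w\|+\|u\|$, and write $h_y,h_{y'}$ for partial derivatives. The following hold with $C=\mathrm{poly}(\Lambda_0,L)$.*

*(a) For all reals $f,f'$,*

$$(h_yf+h_{y'}f')f'\le\gamma\rho f^2-f'^2,\qquad hy'\le i'+\gamma\rho y^2-y'^2 .$$

*(b) We have $|h_y|+|h_{y'}|\le C$, $|h|\le C(1+|y|+|y'|)$ and $\|\nabla_\theta h\|\le C|y|$. Moreover, $\|\nabla_{w,u}\ell\|\le CN$ and $\|\nabla_\theta\ell\|\le CN^2$.*

*(c) On $\{N\le n\}$, the gradient of $\ell$ is Lipschitz in $(\theta,w,u)$ with constant $\mathrm{poly}(C,n)$.*

The iterates stay in the span of the feature vectors, so we restrict all weights to that span. Let $\lambda$ be the smallest positive eigenvalue of $X^\top DX$, and fix any $\omega$ with

$$0<\omega\le\min\{1,\,(1-\gamma)\lambda+\eta\}.$$

**Proposition 1.** *For every $\theta$, the equations $\mathbb E_\mu[\nabla_u\ell]=\mathbb E_\mu[\nabla_w\ell]=0$ have a unique solution $(w_\theta,u_\theta)$. The surrogate objective*

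$$\hat J(\theta)\doteq\mathbb E_\mu\big[(x^\top w_\theta)^2\rho R\big]$$

*satisfies $|\hat J|\le i_{\max}/(1-\gamma)$ and*

$$\nabla\hat J(\theta)=\mathbb E_\mu[\nabla_\theta\ell(\theta,w_\theta,u_\theta)].$$

*The maps $w_\theta$, $u_\theta$ and $\nabla\hat J$ are bounded and Lipschitz with constant $\mathrm{poly}(\Lambda_0,L,1/\omega)$.*

**Condition 1.** The stepsizes $\alpha_t\in(0,1]$ are deterministic and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. The sequence $\beta_t\ge0$ is deterministic.

**Theorem 1.** (Tracking) *Assume Condition 1. Let $\theta_t$ be determined by the trajectory up to $S_t$, with $\|\theta_{t+1}-\theta_t\|\le\beta_t$ and $\beta_t/\alpha_t\to0$. Then the iterates (4) satisfy $w_t-w_{\theta_t}\to0$ and $u_t-u_{\theta_t}\to0$ almost surely.*

In contrast with GEM, this includes $\eta=0$.

## 4. Adjoint Off-Policy Actor-Critic

Ad-PAC combines (4) with a moving average of the actor update. As in Konda (2002) and COF-PAC, this update is scaled down when the critics are large. We use $\Gamma(w,u)\doteq(1+\|w\|^2+\|u\|^2)^{-1}$.

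> **Algorithm 1: Ad-PAC**
>
> Choose $L\ge1$, $\eta\in[0,1]$ and $\theta_0$. Set $w_0=u_0=0$ and $g_0=0$.
>
> For $t=0,1,\dots$
>
> 1. Sample $A_t\sim\mu(\cdot|S_t)$, observe $R_{t+1},S_{t+1}$, and evaluate (3).
> 2. $w_{t+1}\leftarrow w_t+\alpha_t\nabla_u\ell_t$
> 3. $u_{t+1}\leftarrow u_t+\alpha_t\nabla_w\ell_t$
> 4. $g_{t+1}\leftarrow g_t+\alpha_t\big(\Gamma(w_t,u_t)\nabla_\theta\ell_t-g_t\big)$
> 5. $\theta_{t+1}\leftarrow\theta_t+\beta_tg_t$

Apart from evaluating the policy and its gradient, each step takes $O(K+d)$ time and memory.

**Theorem 2.** (Convergence of Ad-PAC) *There are constants $C$ and $1/\kappa$ of the form $\mathrm{poly}(\Lambda_0,\tau,L,1/\omega)$ with the following properties.*

*(a) Assume Condition 1, $\sum_t\beta_t=\infty$, and $\beta_t\le\kappa\alpha_t$ for all large $t$. Then almost surely $\hat J(\theta_t)$ converges, $w_t-w_{\theta_t}\to0$, $u_t-u_{\theta_t}\to0$, and*

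$$\lim_{t\to\infty}\nabla\hat J(\theta_t)=0 .$$

*(b) With $\alpha_t=\kappa/\sqrt T$ and $\beta_t=\kappa\alpha_t$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\hat J(\theta_t)\|^2\le\frac C{\sqrt T}.$$

Part (a) covers two-timescale schedules with $\beta_t/\alpha_t\to0$, which need no knowledge of the problem constants.

We now compare $\nabla\hat J$ with $\nabla J$. For a function $f$ on the states, let

$$\mathrm{err}(f)\doteq\min_b\big(\|f-Xb\|_D^2+\eta\|b\|^2\big)^{1/2}.$$

For $\eta=0$, this is the distance from $f$ to the feature space. Put $y_*\doteq\sqrt{m_\theta}$ and $z_*\doteq\sqrt{m_\theta}\,v_\theta$, and define

$$e_y(\theta)\doteq\mathrm{err}(y_*)+\sup\mathrm{err}(\dot y_*),\qquad e_z(\theta)\doteq\mathrm{err}(z_*)+\sup\mathrm{err}(\dot z_*),$$

where the suprema are over unit directions.

**Theorem 3.** (Second-order bias) *If $L^2\ge4(1+\rho_{\max}m_{\max})$, then for every $\theta$,*

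$$\|\nabla\hat J(\theta)-\nabla J(\theta)\|\le\mathrm{poly}(\Lambda_0,L)\;e_y(\theta)\big(e_y(\theta)+e_z(\theta)\big).$$

The constant does not depend on the features. Taking products of the emphasis features and the value features gives our main upper bound.

**Theorem 4.** (Upper bound) *Consider a problem of size at most $\Lambda$. Run Ad-PAC with $x=x_m\otimes(1,x_v)/\sqrt2$ and $L=3\Lambda$.*

*(a) With $\eta=0$ and the stepsizes of Theorem 2(a), almost surely*

$$\limsup_{t\to\infty}\|\nabla J(\theta_t)\|\le\mathrm{poly}(\Lambda)\,\epsilon_m(\epsilon_m+\epsilon_v).$$

*(b) For $\varepsilon\in(0,1)$, one can choose $\eta$, the stepsizes and $T\le\mathrm{poly}(\Lambda,1/\varepsilon)$ from $\Lambda$ and $\varepsilon$ alone so that a uniform draw $\hat\theta$ from $\theta_0,\dots,\theta_{T-1}$ satisfies*

$$\mathbb E\|\nabla J(\hat\theta)\|\le\mathrm{poly}(\Lambda)\,\epsilon_m(\epsilon_m+\epsilon_v)+\varepsilon .$$

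With these features, the cost of a critic step is proportional to the product of the two feature dimensions. The ridge in part (b) serves only to remove $\lambda$ from the sample complexity.

**Compatible Features:** Suppose $\eta=0$, $L$ is as in Theorem 3, and the column space of $X$ contains $\sqrt{m_\theta}$ for every $\theta$. It then contains the derivatives as well, so $e_y=0$ and $\nabla\hat J=\nabla J$. Ad-PAC therefore drives the true policy gradient to zero with one-step critics, however poorly the value function is represented. This condition does not involve the rewards. It does involve the transition kernel, so it is an assumption on the features and does not tell us how to construct them.

## 5. A Matching Lower Bound

An algorithm is now any randomized map from $T$ consecutive transitions to a parameter $\hat\theta$. It may use unlimited memory and computation, and it may know everything about the problem except the transition kernel and the initial distribution.

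**Theorem 5.** (Lower bound) *There is an absolute constant $k_0$ with the following property. Let $H\ge5$ be an integer, let $\bar\epsilon_m,\bar\epsilon_v\in[0,1]$, and let $T\le2^H/20$. For every algorithm there is a problem of size at most $H^{k_0}$, with $\epsilon_m\le\bar\epsilon_m$ and $\epsilon_v\le\bar\epsilon_v$, on which*

$$\Pr\Big(\|\nabla J(\hat\theta)\|\ge H^{-k_0}\,\bar\epsilon_m(\bar\epsilon_m+\bar\epsilon_v)\Big)\ge\frac25 .$$

The hard problems have three actions, a uniform behavior policy, unit interest and a scalar policy parameter.

In particular, no algorithm using $\mathrm{poly}(\Lambda,1/\varepsilon)$ transitions can replace $\epsilon_m(\epsilon_m+\epsilon_v)$ in Theorem 4(b) by $\epsilon_m\epsilon_v$, or by $[\epsilon_m(\epsilon_m+\epsilon_v)]^{1+\delta}$ for a fixed $\delta>0$. To see this, take $\bar\epsilon_m=H^{-j}$ with $j$ large and fixed, $\bar\epsilon_v=0$ and $\varepsilon=H^{-k_0-2j-1}$, and let $H\to\infty$. Taking $\bar\epsilon_v$ much larger than $\bar\epsilon_m$ shows that the product term is needed too.

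## 6. Related Work

The setting and the idea of an emphasis critic come from Zhang et al. (2020), who build on reversed TD methods (Hallak & Mannor, 2017; Gelada & Bellemare, 2019). Their bias bound uses approximation errors for $m_\theta$ and the action values. Ours uses $\sqrt{m_\theta}$, $v_\theta$ and their derivatives, so the two bounds are not comparable term by term. Maei (2018) and Nachum et al. (2019) also ascend objectives defined through approximate critics. Huang & Jiang (2024) estimate policy gradients from occupancies, with completeness-type assumptions in the offline case.

Kallus & Uehara (2020) and Xu et al. (2021) obtain a product-form gradient bias by estimating four functions: the density ratio, the action values, and their derivatives. The errors in the convergence bound of Xu et al. are those of the critics' limiting solutions. Theorem 4 is stated in terms of best approximations, uses no derivative critics, and comes with a matching lower bound.

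The closest work on policy evaluation is by van der Laan & Kallus (2026a,b). They observe that the adjoint Bellman operator contracts every $f$-divergence. Using KL projections, they bound ratio, value and doubly robust errors without completeness. Their methods are batch methods for a fixed policy, and their ratio iterates are shown to approach a neighborhood of the truth. Control additionally needs a unique solution that is differentiable in the policy, which Proposition 1 supplies. Their higher-order bounds under value realizability use an interpolation inequality between the supremum and $L^2$ norms, which is not assumed in Theorems 4 and 5.

Foster et al. (2022) and Jia et al. (2024) show that value realizability and coverage do not make offline learning efficient. Our lower bound borrows their use of hidden states, and the device of Jia et al. for erasing information along a trajectory. The construction for the product term resembles structure-agnostic lower bounds in statistics (Balakrishnan et al., 2023). Theorem 5 adds the exact dependence on both approximation errors for the problem of finding a stationary policy.

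Several tools are classical. Lemma 2(a) is a discrete form of the Picone inequality behind Díaz & Saá (1987). The fixed-policy estimates in Step 2 of the proof of Theorem 3 follow Céa's argument for Galerkin methods and serve here only as an ingredient. Second-order accuracy from adjoints is familiar in numerical analysis (Pierce & Giles, 2000). Tracking an adjoint in a single loop with a moving average follows bilevel optimization (Dagréou et al., 2022; Chen et al., 2024). We handle Markov noise with the Poisson equation (Benveniste et al., 1990).

## 7. Conclusion

For algorithms with polynomial sample complexity, the cost of function approximation in off-policy actor-critic is $\epsilon_m(\epsilon_m+\epsilon_v)$, and an incremental algorithm that is stable for arbitrary features attains it. The bounds match in the approximation errors, but we have not optimized the polynomial factors. The guarantees concern stationarity rather than global optimality, and we have not tested Ad-PAC empirically. Nonlinear critics, vanishing interest and the undiscounted case are left for future work.

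## References

- Balakrishnan, S., Kennedy, E. H., and Wasserman, L. The fundamental limits of structure-agnostic functional estimation. arXiv preprint, 2023.
- Benveniste, A., Métivier, M., and Priouret, P. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- Chen, X., Xiao, T., and Balasubramanian, K. Optimal algorithms for stochastic bilevel optimization under relaxed smoothness conditions. *JMLR*, 2024.
- Dagréou, M., Ablin, P., Vaiter, S., and Moreau, T. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. *NeurIPS*, 2022.
- Degris, T., White, M., and Sutton, R. S. Off-policy actor-critic. *ICML*, 2012.
- Díaz, J. I. and Saá, J. E. Existence et unicité de solutions positives pour certaines équations elliptiques quasilinéaires. *C. R. Acad. Sci. Paris*, 1987.
- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
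- Gelada, C. and Bellemare, M. G. Off-policy deep reinforcement learning by bootstrapping the covariate shift. *AAAI*, 2019.
- Hallak, A. and Mannor, S. Consistent on-line off-policy evaluation. *ICML*, 2017.
- Huang, A. and Jiang, N. Occupancy-based policy gradient: Estimation, convergence, and optimality. *NeurIPS*, 2024.
- Imani, E., Graves, E., and White, M. An off-policy policy gradient theorem using emphatic weightings. *NeurIPS*, 2018.
- Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.
- Kallus, N. and Uehara, M. Statistically efficient off-policy policy gradients. *ICML*, 2020.
- Kolter, J. Z. The fixed points of off-policy TD. *NeurIPS*, 2011.
- Konda, V. R. *Actor-Critic Algorithms*. PhD thesis, MIT, 2002.
- Maei, H. R. Convergent actor-critic algorithms under off-policy training and function approximation. arXiv preprint, 2018.
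- Nachum, O., Dai, B., Kostrikov, I., Chow, Y., Li, L., and Schuurmans, D. AlgaeDICE: Policy gradient from arbitrary experience. arXiv preprint, 2019.
- Pierce, N. A. and Giles, M. B. Adjoint recovery of superconvergent functionals from PDE approximations. *SIAM Review*, 2000.
- Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- Sutton, R. S., McAllester, D., Singh, S., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 2000.
- Sutton, R. S., Mahmood, A. R., and White, M. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 2016.
- van der Laan, L. and Kallus, N. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026a.
- van der Laan, L. and Kallus, N. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2026b.
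- Xu, T., Yang, Z., Wang, Z., and Liang, Y. Doubly robust off-policy actor-critic: Convergence and optimality. *ICML*, 2021.
- Zhang, S., Liu, B., Yao, H., and Whiteson, S. Provably convergent two-timescale off-policy actor-critic with function approximation. *ICML*, 2020.

## A. Proofs

The constant $C$ may change from line to line. It is always polynomial in the quantities allowed by the statement being proved.

### A.1 Proof of Lemma 1

The matrix $\hat P\doteq D^{-1}P_\theta^\top D$ is nonnegative, so $m_\theta=\sum_k(\gamma\hat P)^ki\ge i\ge1$. Differentiating (2) gives

$$\dot m_\theta=\gamma\hat P\dot m_\theta+\gamma\,\mathbb E_\mu[\dot\rho\,m_\theta\mid S'=\cdot\,].$$

The last term is at most $C_0m_{\max}\,i$ in absolute value. Hence $|\dot m_\theta|\le C_0m_{\max}m_\theta$. Since $m_\theta\ge1$, this also bounds the derivative of $\sqrt{m_\theta}$.

Likewise $|v_\theta|\le(1-\gamma)^{-1}$ and $\dot v_\theta=\gamma P_\theta\dot v_\theta+\mathbb E_\mu[\dot\rho(R+\gamma v_\theta')\mid S=\cdot\,]$, so $|\dot v_\theta|\le C_0(1-\gamma)^{-2}$. ∎

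### A.2 Proof of Lemma 2

The quantity $h+y'$ equals $c^2/y'$ for $y'\ge c/L$ and $2Lc-L^2y'$ otherwise. On both pieces, its derivatives in $c$ and $y'$ are $2k$ and $-k^2$. The values and derivatives agree on the common boundary. Since $c\ge1$, the function $h$ is continuously differentiable, with

$$h_y=2kc_y,\qquad c_y=\frac{\gamma\rho y}{c},\qquad h_{y'}=-(1+k^2),\qquad\nabla_\theta h=\frac{\gamma ky^2}{c}\nabla\rho .$$

This gives (3). Note that $0<k\le L$ and $c_y^2\le\gamma\rho$.

(a) Apply $2ab-b^2\le a^2$ with $(a,b)=(c_yf,\,kf')$ and with $(a,b)=(c,\,ky')$.

(b) Only the bound on $\nabla_\theta h$ is not immediate. The function $\rho$ is nonnegative and has a $C_0$-Lipschitz gradient. Evaluating it at $\theta-\nabla\rho/C_0$ shows that $\|\nabla\rho\|^2\le2C_0\rho$. Together with $c\ge\sqrt{\gamma\rho}\,|y|$, this gives $\|\nabla_\theta h\|\le\sqrt{2C_0}\,L|y|$.

(c) The expressions in (3) are polynomials in $\rho,\nabla\rho,w,u,c,1/c$ and $k$. Each of these is bounded and Lipschitz on $\{N\le n\}$ with a polynomial constant, because $c\ge1$ and $\max\{y',c/L\}\ge1/L$. ∎

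### A.3 Proof of Proposition 1

Let $F(\theta,w)\doteq\mathbb E_\mu[\nabla_u\ell]$, which does not depend on $u$, and let $G(\theta,w)\doteq-\partial_wF$. By Lemma 2(a) and (1),

$$b^\top G(\theta,w)\,b\ge(1-\gamma)\|Xb\|_D^2+\eta\|b\|^2\ge\omega\|b\|^2. \tag{5}$$

By Lemma 2(b), $G$ is bounded. Hence $w\mapsto w+\varepsilon F(\theta,w)$ is a contraction for small $\varepsilon>0$, and $F(\theta,\cdot)$ has a unique zero $w_\theta$. From $w_\theta^\top F(\theta,w_\theta)=0$ and the second inequality of Lemma 2(a),

$$(1-\gamma)\|Xw_\theta\|_D^2+\eta\|w_\theta\|^2\le i_{\max}.$$

This bounds $\hat J$ and $w_\theta$. By (5), $\|G^{-1}\|\le1/\omega$. The implicit function theorem gives $\partial_\theta w_\theta=G^{-1}\partial_\theta F$, which is bounded.

Next, $\mathbb E_\mu[\nabla_w\ell]=\mathbb E_\mu[2\rho Ry\,x]-G^\top u$. Its unique zero at $w_\theta$ is $u_\theta=G^{-\top}\mathbb E_\mu[2\rho Ry\,x]$, which is bounded and Lipschitz by Lemma 2(c). Finally, the chain rule gives

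$$\nabla\hat J=\mathbb E_\mu[Ry^2\nabla\rho]+(\partial_\theta F)^\top G^{-\top}\mathbb E_\mu[2\rho Ry\,x]=\mathbb E_\mu[\nabla_\theta\ell(\theta,w_\theta,u_\theta)].$$

This is bounded and Lipschitz by Lemma 2. ∎

### A.4 Proof of Theorem 1

Here and in A.5, the constants $C,1/\kappa_0,1/\kappa_1,1/\kappa_2$ are $\mathrm{poly}(\Lambda_0,\tau,L,1/\omega)$. Let $\mathbb E_t$ condition on the trajectory up to $S_t$. A process is *adapted* if its value at time $t$ is determined by that part of the trajectory. In the next three lemmas, $\alpha_t$ is deterministic and nonincreasing.

**Lemma 3.** *Let $\phi_t$ be adapted real functions on the states. There is an adapted $U_t$ with $0\le U_t\le2\tau\alpha_t\|\phi_t\|_\infty$ and*

$$\alpha_t\phi_t(S_t)+\mathbb E_tU_{t+1}\le U_t+\alpha_td_\mu^\top\phi_t+2\tau\alpha_t\,\mathbb E_t\|\phi_{t+1}-\phi_t\|_\infty .$$

*Proof.* Define

$$\hat\phi_t\doteq\tau\|\phi_t\|_\infty+\sum_{k\ge0}\big(P_\mu^k\phi_t-d_\mu^\top\phi_t\big).$$

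Then $0\le\hat\phi_t\le2\tau\|\phi_t\|_\infty$ and $\hat\phi_t-P_\mu\hat\phi_t=\phi_t-d_\mu^\top\phi_t$. Also $\|\hat\phi_{t+1}-\hat\phi_t\|_\infty\le2\tau\|\phi_{t+1}-\phi_t\|_\infty$. Take $U_t\doteq\alpha_t\hat\phi_t(S_t)$. Since $\alpha_{t+1}\le\alpha_t$,

$$\mathbb E_tU_{t+1}\le\alpha_t(P_\mu\hat\phi_t)(S_t)+2\tau\alpha_t\,\mathbb E_t\|\phi_{t+1}-\phi_t\|_\infty,$$

and the claim follows. ∎

Let $a_0\doteq4/(1-\gamma)^2$ and $V_t\doteq1+a_0\|w_t\|^2+\|u_t\|^2$.

**Lemma 4.** *Fix an absolute integer $q\ge1$. If $\alpha_0\le\kappa_0$, then $\sup_t\mathbb E V_t^q\le C\,\mathbb EV_0^q$ for every adapted sequence $\theta_t$.*

*Proof.* Lemma 2(a) gives

$$
\begin{aligned}
w^\top\nabla_u\ell&\le i_{\max}+\gamma\rho y^2-y'^2-\eta\|w\|^2,\\
u^\top\nabla_w\ell&\le2\rho|yz|+\gamma\rho z^2-z'^2-\eta\|u\|^2 .
\end{aligned}
$$

Use $2|yz|\le\frac2{1-\gamma}y^2+\frac{1-\gamma}2z^2$ and $\mathbb E_t\rho_t=1$. With the entrywise function $\chi_t\doteq a_0(Xw_t)^2+(Xu_t)^2$, this yields

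$$\mathbb E_tV_{t+1}\le V_t+2\alpha_t\zeta_t(S_t)+C\alpha_t^2V_t,$$

$$\zeta_t\doteq a_0i_{\max}+\tfrac{1+\gamma}2\chi_t-P_\mu\chi_t-\eta(V_t-1).$$

The function $\zeta_t$ does not involve $\theta_t$, and $d_\mu^\top\zeta_t\le C-\omega V_t/2$.

Put $\phi_t\doteq2qV_t^{q-1}\zeta_t$. Lemma 2(b) gives $|V_{t+1}-V_t|\le C\alpha_tV_t$, so

$$\mathbb E_tV_{t+1}^q\le V_t^q+\alpha_t\phi_t(S_t)+C\alpha_t^2V_t^q .$$

We have $\|\phi_t\|_\infty\le CV_t^q$ and $\|\phi_{t+1}-\phi_t\|_\infty\le C\alpha_tV_t^q$. By Young's inequality, $d_\mu^\top\phi_t\le C-\omega V_t^q/2$. With $U_t$ from Lemma 3, the process $W_t\doteq V_t^q+U_t$ satisfies $V_t^q\le W_t\le CV_t^q$ and

$$\mathbb E_tW_{t+1}\le W_t+C\alpha_t-\big(\tfrac\omega2-C\alpha_t\big)\alpha_tV_t^q .$$

For small $\kappa_0$, the right side is at most $(1-\alpha_t/C)W_t+C\alpha_t$. Induction finishes the proof. ∎

The recursion for $g_t$ can be run alongside any policy sequence without affecting the critics. By Lemma 2(b), $\Gamma\nabla_\theta\ell$ is bounded, so $\|g_t\|\le C$. Define

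$$\xi_t\doteq(w_t,u_t,g_t),\qquad\xi_\theta\doteq\big(w_\theta,\,u_\theta,\,\Gamma(w_\theta,u_\theta)\nabla\hat J(\theta)\big),\qquad e_t\doteq\xi_t-\xi_{\theta_t}.$$

By Proposition 1, $\xi_\theta$ is bounded and Lipschitz.

**Lemma 5.** *Suppose $\alpha_0\le\kappa_0$ and $\|\theta_{t+1}-\theta_t\|\le\delta_t\le\alpha_t$, with $\theta_t$ and $\delta_t$ adapted. There are a norm with $\|\cdot\|\le|\cdot|\le C\|\cdot\|$, an absolute integer $q\ge2$, and an adapted $Z_t$ such that $|e_t|^2\le Z_t\le|e_t|^2+C\alpha_tV_t$ and*

$$\mathbb E_tZ_{t+1}\le Z_t-2\kappa_1\alpha_t|e_t|^2+C\delta_t|e_t|+C\alpha_t^2V_t^q. \tag{6}$$

*Under Condition 1, $e_t\to0$ almost surely if either $\delta_t/\alpha_t\to0$ or $\sum_t\delta_t^2/\alpha_t<\infty$ almost surely.*

*Proof.* Let $f(\theta,\xi,s)$ be the mean update direction of $\xi$ given $S_t=s$. Let $\bar f=(\bar f^1,\bar f^2,\bar f^3)$ be its average over $d_\mu$, so that $\bar f(\theta,\xi_\theta)=0$. For $e=(e^1,e^2,e^3)=\xi-\xi_\theta$, we claim

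$$
\begin{aligned}
(e^1)^\top\bar f^1&\le-\omega\|e^1\|^2,\\
(e^2)^\top\bar f^2&\le-\omega\|e^2\|^2+C\|e^1\|\,\|e^2\|,\\
(e^3)^\top\bar f^3&\le-\|e^3\|^2+C(\|e^1\|+\|e^2\|)\,\|e^3\|.
\end{aligned}
$$

The first line follows from (5). For the second, write $\bar f^2=-G(\theta,w)^\top e^2+\bar f^2(\theta,w,u_\theta)$. The last term has norm at most $C\|e^1\|$, by Lemma 2(c) when $\|e^1\|\le1$ and by Lemma 2(b) otherwise. The third line follows in the same way, because $\Gamma\nabla_\theta\ell$ is bounded and locally Lipschitz.

Set $|e|^2\doteq p_1\|e^1\|^2+p_2\|e^2\|^2+\|e^3\|^2$, with associated inner product $\langle\cdot,\cdot\rangle$. Choose $p_2$ and then $p_1$ polynomially large. Young's inequality gives $\langle e,\bar f\rangle\le-\kappa_1|e|^2$.

Put $\phi_t(s)\doteq2\langle e_t,f(\theta_t,\xi_t,s)\rangle$. Expanding the square gives

$$\mathbb E_t|e_{t+1}|^2\le|e_t|^2+\alpha_t\phi_t(S_t)+C\delta_t|e_t|+C\alpha_t^2V_t .$$

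Here $\|\phi_t\|_\infty\le CV_t$. One step moves $(\theta_t,\xi_t)$ by at most $C\alpha_t\sqrt{V_t}$. Lemma 2(c) therefore gives $\|\phi_{t+1}-\phi_t\|_\infty\le C\alpha_tV_t^q$ for an absolute $q$. Lemma 3 yields (6) with $Z_t\doteq|e_t|^2+U_t$.

For the last claim, (6) and Young's inequality give

$$\mathbb E_tZ_{t+1}\le(1-\kappa_1\alpha_t)Z_t+C\delta_t^2/\alpha_t+C\alpha_t^2V_t^q .$$

By Lemma 4, $\sum_t\alpha_t^2V_t^q<\infty$ almost surely. The martingale differences $Z_{t+1}-\mathbb E_tZ_{t+1}$ are bounded by $C\alpha_tV_t$. Their partial sums are thus bounded in $L^2$ and converge almost surely. Under either hypothesis on $\delta_t$, almost surely

$$Z_{t+1}\le(1-\kappa_1\alpha_t)Z_t+o(\alpha_t)+r_t,$$

where $\sum_tr_t$ converges. Then $\tilde Z_t\doteq Z_t+\sum_{j\ge t}r_j$ satisfies $\tilde Z_{t+1}\le(1-\kappa_1\alpha_t)\tilde Z_t+o(\alpha_t)$. Since $\sum_t\alpha_t=\infty$, we get $\limsup_t\tilde Z_t\le0$, and hence $Z_t\to0$. ∎

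To prove Theorem 1, choose a deterministic time after which $\beta_t\le\alpha_t\le\kappa_0$. By Lemma 2(b), the critics at that time are bounded by a deterministic constant. Apply Lemma 5 from that time onward with $\delta_t=\beta_t$. ∎

### A.5 Proof of Theorem 2

In part (a), we again start at a deterministic time after which $\alpha_t\le\kappa_0$ and $\beta_t\le\kappa\alpha_t$. In part (b), take $\kappa\le\kappa_0$.

Let $n_t\doteq\|\nabla\hat J(\theta_t)\|$ and $\delta_t\doteq\beta_t\|g_t\|$. For small $\kappa$ we have $\delta_t\le\alpha_t$. By Proposition 1, $2\kappa_2\le\Gamma(w_\theta,u_\theta)\le1$ for some $\kappa_2$. Hence $\delta_t\le\beta_t(n_t+|e_t|)$, and smoothness of $\hat J$ gives

$$\hat J(\theta_{t+1})\ge\hat J(\theta_t)+2\kappa_2\beta_tn_t^2-\beta_tn_t|e_t|-C\beta_t^2 .$$

Define $\Phi_t\doteq Z_t+\sup\hat J-\hat J(\theta_t)\ge0$, and combine the last display with (6). By Young's inequality, the cross terms total at most $\kappa_2\beta_tn_t^2+C\beta_t|e_t|^2$. Choosing $\kappa$ with $C\kappa\le\kappa_1$ gives

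$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\kappa_1\alpha_t|e_t|^2-\kappa_2\beta_tn_t^2+C\alpha_t^2V_t^q. \tag{7}$$

(b) Take expectations in (7), sum over $t<T$, and apply Lemma 4. This gives $\kappa_2\beta_0\sum_{t<T}\mathbb En_t^2\le C(1+T\alpha_0^2)$, which is the claim.

(a) We use the theorem of Robbins & Siegmund (1971): if nonnegative adapted processes satisfy $\mathbb E_t\Phi_{t+1}\le\Phi_t-a_t+b_t$ with $\sum_tb_t<\infty$ almost surely, then $\Phi_t$ converges and $\sum_ta_t<\infty$ almost surely. By (7), $\Phi_t$ converges and

$$\sum_t\big(\alpha_t|e_t|^2+\beta_tn_t^2\big)<\infty .$$

It follows that $\sum_t\delta_t^2/\alpha_t<\infty$. The last part of Lemma 5 and its proof give $e_t\to0$ and $Z_t\to0$. Hence $\hat J(\theta_t)$ converges.

Since $\sum_t\beta_t=\infty$, we have $\liminf_tn_t=0$. Suppose $\limsup_tn_t>2\varepsilon>0$. Then $n_t$ crosses $[\varepsilon,2\varepsilon]$ infinitely often. As $|n_{t+1}-n_t|\le C\beta_t\to0$, every sufficiently late crossing adds at least $\varepsilon^3/(2C)$ to $\sum_t\beta_tn_t^2$. This is a contradiction. ∎

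### A.6 Proof of Theorem 3

Here $C=\mathrm{poly}(\Lambda_0,L)$. Since $m_{\max}\le L^2$, Lemma 1 bounds $y_*,z_*,\dot y_*,\dot z_*$ by $C$ at every state. Fix $\theta$ and a unit direction. For *arbitrary* functions $y,z$ on the states, define

$$\mathcal L(y,z)\doteq\mathbb E_\mu[\rho Ry^2+hz'].$$

Let $\dot{\mathcal L}$ be its derivative in $\theta$ with $y,z$ held fixed. Its derivatives along a function $f$ are

$$\mathcal L_z(y)[f]=\mathbb E_\mu[hf'],\qquad\mathcal L_y(y,z)[f]=\mathbb E_\mu\big[2\rho Ryf+(h_yf+h_{y'}f')z'\big].$$

Write $\hat y\doteq Xw_\theta$ and $\hat z\doteq Xu_\theta$. By Proposition 1, the derivative of $\hat J$ in our direction is $\dot{\mathcal L}(\hat y,\hat z)$, and for all $b$,

$$\mathcal L_z(\hat y)[Xb]=\eta\,w_\theta^\top b,\qquad\mathcal L_y(\hat y,\hat z)[Xb]=\eta\,u_\theta^\top b. \tag{8}$$

**Step 1: $(y_*,z_*)$ is a critical point of $\mathcal L$.** On every transition, the value $c_*$ of $c$ at $y_*$ satisfies

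$$c_*^2\le i'+\rho_{\max}m_{\max}\le(1+\rho_{\max}m_{\max})\,y_*'^2\le L^2y_*'^2/4 .$$

Also $y_*'\ge1$, and $c$ is $\sqrt{\rho_{\max}}$-Lipschitz in $y$. Consider the box

$$|y-y_*|,\;|y'-y_*'|\le\frac1{4\sqrt{\rho_{\max}}}. \tag{9}$$

On this box $c<Ly'$ and $y'\ge3/4$. So $h=(i'+\gamma\rho y^2)/y'-y'$ there, which is smooth in $(\rho,y,y')$.

By (2), $\mathbb E_\mu[c_*^2\mid S']=y_*'^2$, and therefore $\mathcal L_z(y_*)=0$. Using both equations in (2),

$$
\begin{aligned}
\mathcal L_y(y_*,z_*)[f]&=\mathbb E_\mu[2\rho y_*f(R+\gamma v_\theta')]-\mathbb E_\mu\big[(1+c_*^2/y_*'^2)\,z_*'f'\big]\\
&=2\,\mathbb E_\mu[z_*f]-2\,\mathbb E_\mu[z_*f]=0 .
\end{aligned}
$$

The derivatives $h_y,h_{y'}$ are bounded everywhere and Lipschitz on the box (9). They therefore differ from their values at $y_*$ by at most $C(|y-y_*|+|y'-y_*'|)$. The same is true of $h$. By Cauchy–Schwarz, for all $y,z,f$,

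$$
\begin{aligned}
|\mathcal L_z(y)[f]|&\le C\|y-y_*\|_D\,\|f\|_D,\\
|\mathcal L_y(y,z)[f]|&\le C\big(\|y-y_*\|_D+\|z-z_*\|_D\big)\|f\|_D .
\end{aligned} \tag{10}
$$

**Step 2: errors of the critics.** By Lemma 2(a) and (1), each of

$$\mathcal L_z(y+f)[f]-\mathcal L_z(y)[f],\qquad\mathcal L_y(y,z+f)[f]-\mathcal L_y(y,z)[f] \tag{11}$$

is at most $-(1-\gamma)\|f\|_D^2$. For the first, integrate along the segment from $y$ to $y+f$.

Let $b^\circ$ attain $\mathrm{err}(y_*)$, and put $b\doteq w_\theta-b^\circ$ and $f\doteq Xb$. By (11), (8) and (10),

$$(1-\gamma)\|f\|_D^2+\eta\|b\|^2\le\mathcal L_z(Xb^\circ)[f]-\eta\,b^{\circ\top}b\le C\,\mathrm{err}(y_*)\big(\|f\|_D^2+\eta\|b\|^2\big)^{1/2}.$$

The triangle inequality then gives

$$E_y\doteq\|\hat y-y_*\|_D+\sqrt\eta\,\|w_\theta\|\le C\,\mathrm{err}(y_*).$$

Now let $b^\circ$ attain $\mathrm{err}(z_*)$ and put $b\doteq u_\theta-b^\circ$. The same argument, with $\mathcal L_y(\hat y,Xb^\circ)[f]$ in the middle expression, gives

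$$E_z\doteq\|\hat z-z_*\|_D+\sqrt\eta\,\|u_\theta\|\le C\big(\mathrm{err}(y_*)+\mathrm{err}(z_*)\big).$$

Finally, split an arbitrary $f$ as $Xb+(f-Xb)$, where $b$ attains $\mathrm{err}(f)$. Apply (8) to the first part and (10) to the second:

$$|\mathcal L_z(\hat y)[f]|\le CE_y\,\mathrm{err}(f),\qquad|\mathcal L_y(\hat y,\hat z)[f]|\le C(E_y+E_z)\,\mathrm{err}(f). \tag{12}$$

**Step 3: cancellation of the first-order terms.** Define

$$\Psi(y,z)\doteq\dot{\mathcal L}(y,z)+\mathcal L_y(y,z)[\dot y_*]+\mathcal L_z(y)[\dot z_*].$$

For every $\theta$, we have $\mathcal L(y_*,z_*)=J(\theta)$ and $\nabla_{y,z}\mathcal L(y_*,z_*)=0$. Differentiate both identities in $\theta$. Mixed derivatives commute because $h$ is smooth on (9). We obtain

$$\Psi(y_*,z_*)=\dot J,\qquad\nabla_{y,z}\Psi(y_*,z_*)=0. \tag{13}$$

Write $\Psi=\mathbb E_\mu[\Psi_0(y,y')+\Psi_1(y,y')z']$, where

$$\Psi_0\doteq\dot\rho Ry^2+2\rho Ry\,\dot y_*+h\,\dot z_*',\qquad\Psi_1\doteq\dot h+h_y\dot y_*+h_{y'}\dot y_*',$$

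and $\dot h$ is taken with $y,y'$ fixed. On the box (9), both functions and their first two derivatives are bounded by $C$. By Lemma 2(b), $\Psi_0$ grows at most quadratically and $\Psi_1$ at most linearly.

Put $\Delta\doteq|\hat y-y_*|+|\hat y'-y_*'|$. Whether or not $(\hat y,\hat y')$ lies in the box, the first-order Taylor remainders of $\Psi_0$ and $\Psi_1$ about $(y_*,y_*')$ are therefore at most $C\Delta^2$. The increment of $\Psi_1$ is at most $C\Delta$. By (13), the linear terms in the expansion of $\Psi$ vanish. Since $z_*$ is bounded,

$$|\Psi(\hat y,\hat z)-\dot J|\le C\,\mathbb E_\mu\big[\Delta^2+\Delta\,|\hat z'-z_*'|\big]\le CE_y(E_y+E_z).$$

On the other hand, (12) gives

$$|\Psi(\hat y,\hat z)-\dot{\mathcal L}(\hat y,\hat z)|\le C(E_y+E_z)\,\mathrm{err}(\dot y_*)+CE_y\,\mathrm{err}(\dot z_*).$$

Add these two bounds, insert Step 2, and take the supremum over unit directions. ∎

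### A.7 Proof of Theorem 4

The choice $L=3\Lambda$ meets the hypothesis of Theorem 3. Let $f$ be $y_*$ or $\dot y_*$, and let $g$ be $v_\theta$ or $\dot v_\theta$. Let $f^\circ$ and $g^\circ$ be their approximants in the definitions of $\epsilon_m$ and $\epsilon_v$.

The functions $f^\circ$ and $f^\circ g^\circ$ are linear in $x$, with weight norms at most $\sqrt2B$ and $\sqrt2B^2$. Since $|g^\circ|\le B$,

$$\|fg-f^\circ g^\circ\|_D\le\|f\|_\infty\,\epsilon_v+B\,\epsilon_m .$$

We have $z_*=y_*v_\theta$ and $\dot z_*=\dot y_*v_\theta+y_*\dot v_\theta$. Lemma 1 therefore gives, with $C=\mathrm{poly}(\Lambda)$,

$$e_y\le C(\epsilon_m+\sqrt\eta),\qquad e_z\le C(\epsilon_m+\epsilon_v+\sqrt\eta).$$

Zero weights show that $\epsilon_m,\epsilon_v\le C$. By Theorem 3,

$$\sup_\theta\|\nabla\hat J-\nabla J\|\le C\epsilon_m(\epsilon_m+\epsilon_v)+C\sqrt\eta .$$

Part (a) now follows from Theorem 2(a). For part (b), take $\eta=\omega=(\varepsilon/2C)^2$. Theorem 2(b) and Jensen's inequality give $\mathbb E\|\nabla\hat J(\hat\theta)\|\le\varepsilon/2$ for some $T\le\mathrm{poly}(\Lambda,1/\varepsilon)$. ∎

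### A.8 Proof of Theorem 5

We may assume $\bar\epsilon_m>0$. We build two pairs of problems, each indexed by a sign $\sigma=\pm1$. The first pair forces an error of order $\bar\epsilon_m\bar\epsilon_v$, and the second an error of order $\bar\epsilon_m^2$. Symbols introduced here are local to this subsection.

**Step 1: the common structure.** Take $i\equiv1$, $\gamma=1-1/(2H^2)$, and $\mu$ uniform over three actions `go`, `stop` and `reset`.

There are two entry states $s_1,s_2$, two sinks $\bot_+,\bot_-$, and corridor states $(l,j,o)$. Here $l\in\{1,\dots,H\}$ is the layer, $j\in\{1,\dots,H\}$ the position, and $o\in\{0,1\}$ the *type*. The *label* of a corridor state is $(l,j)$, and every other state is its own label. Both feature maps are the one-hot encoding of the $H^2+4$ labels. Step 5 will hide the types from the algorithm.

For parameters $p\in(0,\frac12]$ and $\delta\in[\frac1{4H},\frac12]$, define a distribution $\nu$. Each entry state has mass $p/4$. Layer $l$ has mass $p\,2^{-l-1}$, with a uniform position and an independent Bernoulli($\delta$) type. The two sinks share the remaining mass equally. The initial state has law $\nu$, and the transitions are as follows.

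- `reset` draws the next state from $\nu$, and `stop` leads to $\bot_+$.
- At a sink, `go` stays in place.
- At $s_1$, `go` leads to label $(1,1)$, with a type specified below.
- At $s_2$, `go` leads to $\bot_+$ with a reward $\bar r$ specified below.
- At $(l,j,o)$ with $j<H$, `go` leads to $(l,j+1,o)$.
- At $(l,H,o)$, `go` draws an *exit*. This is either $\bot_\pm$ with reward $\pm1$, or the state $(l+1,1,1)$. Type 1 always exits to a sink.

All other rewards are zero. The target policy takes `go` with probability $(1+\sin\theta)/2$ at $s_1$ and $(1+\cos\theta)/2$ at $s_2$, and otherwise takes `stop` there. At all other states it takes `go`.

In both pairs, the action value of `go` at $s_1$ will be $\sigma\bar r$. Entry states are reached only by `reset`, so each has stationary mass $p/12$. Only their values depend on $\theta$. Hence

$$\nabla J_\sigma(\theta)=\frac{p\,\bar r}{24}\,(\sigma\cos\theta-\sin\theta). \tag{14}$$

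**Step 2: the size is polynomial in $H$.** We can take $\rho_{\max}=3$ and $C_0=3/2$. The reset action makes the chain ergodic, with $\tau\le6$ and $d_\mu\ge\nu/3$.

Count $s_1$ as layer 0. Without a reset, a trajectory from layer $l$ visits only layers $l$ and $l+1$ and the sinks, and it visits each corridor state at most once. At stationarity, the probability that only `go` has been taken since the last reset is $1/2$. Therefore $d_\mu(\text{layer }l)\le p\,2^{-l}$.

The product $d_\mu(s)m_\theta(s)$ is the expected discounted number of visits to $s$ under $\pi_\theta$, starting from $d_\mu$. For a corridor state in layer $l$, this is at most $3p\,2^{-l}$, while $d_\mu(s)\ge p\,2^{-l}\delta/(6H)$. Thus $m_\theta(s)\le18H/\delta\le72H^2$. At the entry states $m_\theta=1$, and at the sinks $m_\theta\le12/(1-\gamma)=24H^2$.

By Lemma 1, all functions to be approximated are bounded by $\mathrm{poly}(H)$. The label functions used as approximants below are bounded in the same way, so $B=\mathrm{poly}(H)$ suffices.

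**Step 3: the first pair.** Take $p=\delta=1/2$ and $a\in(0,1]$. From $s_1$, the type is 1 with probability $(1+\sigma a)/2$. In every layer, type $o$ exits to $\bot_\pm$ with probability $(1\pm(2o-1)\bar\epsilon_v)/2$. Then

$$v_\theta(l,j,o)=\gamma^{H-j}(2o-1)\,\bar\epsilon_v,\qquad\bar r\doteq\gamma^Ha\,\bar\epsilon_v\ge a\bar\epsilon_v/2 .$$

Approximate $v_\theta$ by zero in the corridors and exactly elsewhere. The derivative $\dot v_\theta$ is a function of the label. Hence $\epsilon_v\le\bar\epsilon_v$.

The emphasis depends on the type only in layer 1. Let $q_o$ be the probability that $s_1$ leads to type $o$. Then

$$d_\mu(1,j,o)=\frac1{48H}\sum_{n=0}^{j-1}3^{-n}+\frac{3^{-j}q_o}{24},$$

$$(d_\mu m_\theta)(1,j,o)=\sum_{n=1}^{j}\gamma^{j-n}d_\mu(1,n,o)+\frac{\gamma^jq_o(1+\sin\theta)}{48}.$$

For all $q_o\in[0,1]$, the first expression is at least $1/(48H)$, and the ratio $m_\theta$ is at least 1. So $\sqrt{m_\theta}$ and its derivative in $\theta$ are $\mathrm{poly}(H)$-Lipschitz functions of $q_o$. Replacing $q_o$ by $1/2$ gives functions of the label, which shows $\epsilon_m\le\mathrm{poly}(H)\,a$.

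Choose $a=\bar\epsilon_m/\mathrm{poly}(H)$. The coefficient in (14) is then at least $\bar\epsilon_m\bar\epsilon_v/\mathrm{poly}(H)$.

**Step 4: the second pair.** Take $\delta=1/(4H)$, and let $s_1$ always lead to type 1. Define

$$b_H\doteq\tfrac12,\qquad b_l\doteq(1-2\delta)\gamma^Hb_{l+1}\quad(l<H).$$

For $l<H$, the exit probabilities are:

| Type | To $\bot_\pm$ | To the next layer |
|---|---|---|
| 1 | $\dfrac{1\pm\sigma b_l}{2}$ | $0$ |
| 0 | $\dfrac{\delta(1\mp\sigma b_l)}{2(1-\delta)}$ | $\dfrac{1-2\delta}{1-\delta}$ |

In layer $H$, both types follow the first row. For $l<H$ and a Bernoulli($\delta$) type, the three exits have probabilities $(\delta,\delta,1-2\delta)$, whatever the sign $\sigma$.

We claim that $v_\theta(l,j,o)=\sigma\gamma^{H-j}b_l$ for both types. This is immediate for type 1 and for layer $H$. For type 0 and $l<H$,

$$v_\theta(l,H,0)=\frac{-\delta\sigma b_l+(1-2\delta)\gamma^H\sigma b_{l+1}}{1-\delta}=\sigma b_l .$$

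So $v_\theta$ is a function of the label, and $\epsilon_v=0$. By Bernoulli's inequality,

$$\bar r\doteq\gamma^Hb_1=\tfrac12(1-2\delta)^{H-1}\gamma^{H^2}\ge\tfrac18 .$$

The corridors have total stationary mass at most $p$. Approximating $\sqrt{m_\theta}$ and its derivative by zero there, and exactly elsewhere, gives $\epsilon_m\le\mathrm{poly}(H)\sqrt p$.

Choose $p=\bar\epsilon_m^2/\mathrm{poly}(H)$. The coefficient in (14) is then at least $\bar\epsilon_m^2/\mathrm{poly}(H)$.

**Step 5: the sign cannot be detected.** First suppose that only actions and labels are observed. These determine the rewards, by a rule that does not depend on $\sigma$.

Call a run *bad* if it contains $H$ consecutive `go` actions, or if some draw from $\nu$ lies in layer $H$. This event is determined by the actions and the labels drawn from $\nu$, whose joint law does not depend on $\sigma$. Its probability is at most

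$$T\,3^{-H}+(T+1)\,2^{-H-2}\le\tfrac1{10}.$$

Condition on these actions and labels, and suppose the run is not bad. Between consecutive draws from $\nu$ there is at most one exit. It occurs in the layer where that segment began, which is not layer $H$, and its type is an independent Bernoulli($\delta$) variable. In both pairs, the law of such an exit does not depend on $\sigma$. So the two laws of the action and label sequence are within total variation $1/10$.

We now hide the types. Replace each corridor label by $M$ states, with $M$ even. Assign type 1 to a uniformly random half of them, independently across labels. Every transition into $(l,j,o)$, including a draw from $\nu$, now picks a uniform state with that label and type. For each assignment, the result is an ordinary finite MDP. Its values and emphases are those of the corresponding states above, and $J$, the approximation errors and the size bounds are unchanged.

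Condition on the sequence of actions, labels and types. The probability that a corridor state repeats is at most $T(T+1)/M$, and we choose $M$ to make this at most $1/20$. Given no repetition, and averaging over the assignment, the observed indices within each label form a uniform tuple of distinct indices, by permutation symmetry. This law depends only on the label sequence.

Let $\mathbb P_\sigma$ be the law of the full data and the algorithm's output, averaged over assignments. We have shown

$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\tfrac1{10}+\tfrac2{20}=\tfrac15 .$$

**Step 6: conclusion.** Let $\Theta_\sigma\doteq\{\theta:|\sigma\cos\theta-\sin\theta|<1\}$. These two sets are disjoint, because

$$(\cos\theta-\sin\theta)^2+(\cos\theta+\sin\theta)^2=2 .$$

Therefore $\mathbb P_+(\hat\theta\in\Theta_+)+\mathbb P_-(\hat\theta\in\Theta_-)\le6/5$. For some sign and some fixed assignment, $\hat\theta\notin\Theta_\sigma$ with probability at least $2/5$. On that event, $|\nabla J(\hat\theta)|$ is at least the coefficient in (14).

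Use the first pair if $\bar\epsilon_v\ge\bar\epsilon_m$, and the second pair otherwise. In both cases the coefficient is at least $\bar\epsilon_m(\bar\epsilon_m+\bar\epsilon_v)/\mathrm{poly}(H)$. A sufficiently large absolute $k_0$ completes the proof. ∎
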